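\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\TE}{T_{\mathrm{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Corrected feedback strategies are universal for autocratic control in finite stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A strategy in a stochastic game is autocratic if it keeps the expected running total of a given quantity, such as a payoff difference, bounded from every initial state and against all opponents.
Ueda recently determined when one particular feedback strategy is autocratic, assuming deterministic transitions and unique maximin and minimax actions.
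We solve the existence problem for arbitrary strategies in all stochastic games with finitely many states and actions and with observed histories.
An autocratic strategy exists if and only if two systems of inequalities for potentials on the states are solvable.
In that case it suffices to switch between two stationary mixed modes according to the sign of a noise-corrected total.
Otherwise the optimal error up to round $T$ grows at least as fast as the inverse of some level of the Ackermann hierarchy, so an error of inverse Ackermann order can always be made bounded.
Deterministic games with two states realize each of the rates $\log T,\log^*T,\dots$ of this hierarchy, so no single level serves all games.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
The simplest feedback controller watches an accumulated deviation and pushes against its sign.
In game theory this rule is the one-dimensional case of Blackwell's approachability strategy \cite{Bla1956}.
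It is natural to ask how much is lost by using so simple a rule in a stochastic game \cite{Sha1953}, where the players' actions also move the environment and a strategy may depend on the whole history.

For repeated games, which have a single state, unilateral control of payoffs is well understood.
Zero-determinant strategies enforce linear relations between payoffs \cite{PreDys2012,McAHau2016}, their existence has been characterized \cite{Ued2022}, and they keep the expected accumulated deviation from the relation bounded \cite{Ued2026a}.
Feedback rules with a similar effect are known in the prisoner's dilemma \cite{BNS1997,LZLet2022}.
Dimou and McAvoy \cite{DimMcA2025} characterized the relations enforceable with arbitrary memory in repeated games, and showed that mixtures of two fixed mixed actions suffice.

With several states the known results concern restricted classes of strategies.
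Palasciano \cite{Pal2020} treated ``opponent agnostic'' strategies in discounted games with deterministic transitions.
McAvoy et al.\ \cite{MMHet2025} extended zero-determinant strategies to stochastic games, and Nakamura and Ueda \cite{NakUed2026} studied fair memory-one strategies in a periodic game.
The work closest to ours is that of Ueda \cite{Ued2026b}.
His feedback strategy plays the one-shot maximin action for a quantity $B$ when the running total of $B$ is nonpositive, and the one-shot minimax action otherwise.
If these actions are unique and transitions are deterministic, he proved that this strategy is autocratic exactly when all cycles of the first mode have nonnegative total and all cycles of the second have nonpositive total.
He left open the case of random transitions and the best choice of the two modes.
His theorem also does not say whether some other strategy can succeed when feedback fails.

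This paper answers these questions for all finite stochastic games with observed histories, where, as in Ref.~\cite{Ued2026b}, control is required in expectation and from every initial state.
We allow mixed modes and remove a martingale from the running total, and we extend the cycle condition to this corrected feedback (Theorem~\ref{thm:modes}).
Our main result is that corrected feedback succeeds whenever any strategy does (Theorem~\ref{thm:existence}).
It succeeds even if we only know that, for infinitely many horizons $T$, some strategy tailored to $T$ has error $O(\alpha(T))$ up to round $T$, where $\alpha$ is the inverse Ackermann function.
The appearance of this function is not an artifact of the proof: the statement is false with $\log T$, with $\log^*T$, and with the inverse of any fixed level of the Ackermann hierarchy (Theorem~\ref{thm:rates}).

The main step is a one-sided statement about zero-sum games, which replaces an arbitrary strategy by a stationary one.
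It should be compared with the work of Flesch, Thuijsman and Vrieze \cite{FTV1998} on the limiting average payoff.
They showed that the existence of optimal strategies implies that of stationary $\eps$-optimal strategies, but not that of stationary optimal ones.
An $\eps$-optimal mode is of no use here, since it may accumulate an error $\eps T$.

\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Stochastic games}
We write $\Prob(X)$ for the set of probability distributions on a finite set $X$.
Throughout, the game has finitely many players, a finite set $\Sigma$ of states and finite action sets.
We fix a player $j$, and write $a\in A_j$ for her action and $b\in A_{-j}$ for the profile of the other players' actions.
In round $t\geq1$ all players know the past states and actions and the current state $\sigma^{(t)}$.
They choose $a^{(t)}$ and $b^{(t)}$ simultaneously, and $\sigma^{(t+1)}$ is drawn from $\TE(\cdot\,|\,a^{(t)},b^{(t)},\sigma^{(t)})\in\Prob(\Sigma)$.
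The transition probability $\TE$ is arbitrary.

The quantity to be controlled is a function $B:A_j\times A_{-j}\times\Sigma\to\R$, for instance the difference of two players' payoffs.
Both $B$ and $\TE$ are extended linearly to mixed actions $\xi\in\Prob(A_j)$.
We put
\begin{align*}
 \beta:=\max|B|,\qquad S_T:=\sum_{t=1}^TB\bigl(a^{(t)},b^{(t)},\sigma^{(t)}\bigr),\qquad S_0:=0 .
\end{align*}
A strategy $\pi$ of player $j$ assigns a mixed action to every history.
We write $\E_{\mu,\pi,\tau}$ for the expectation when the initial state, or its distribution, is $\mu$ and the other players use $\tau$.
For fixed $\pi$ and $T$, the extreme values of $\E S_T$ are attained by pure $\tau$.
We may therefore treat the other players as a single opponent.

For $h\in\R^\Sigma$ we define
\begin{align*}
 Q_h(\xi,b,\sigma)&:=B(\xi,b,\sigma)+\sum_{\sigma'}\TE(\sigma'|\xi,b,\sigma)h(\sigma'),\\
 \Psi h(\sigma)&:=\max_{\xi\in\Prob(A_j)}\min_{b\in A_{-j}}Q_h(\xi,b,\sigma).
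\end{align*}
The Shapley operator $\Psi$ is continuous and monotone, and it commutes with the addition of constants.
Inequalities between vectors are componentwise, $\|\cdot\|$ is the maximum norm, and $\one_\sigma$ is the unit vector at $\sigma$.

\subsection{Feedback autocratic strategies}
\begin{definition}[\cite{Ued2026b}]
A strategy $\pi$ is \emph{autocratic} for $B$ if there is a constant $\Delta$ such that $|\E_{\sigma,\pi,\tau}S_T|\leq\Delta$ for all $\sigma$, $\tau$ and $T$.
\end{definition}
Ref.~\cite{Ued2026b} also lets the first action of player $j$ be arbitrary.
This does not affect existence, since a strategy can be started in round two at a cost of at most $\beta$.
The \emph{optimal error} up to round $T$ is the nondecreasing function
\begin{align*}
 \Delta^*(T):=\inf_\pi\,\sup_{\sigma,\tau}\,\max_{n\leq T}\,\bigl|\E_{\sigma,\pi,\tau}S_n\bigr| .
\end{align*}
Here $\pi$ may depend on $T$.

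A \emph{mode} is a map $x:\Sigma\to\Prob(A_j)$, and a \emph{potential} is a vector $h\in\R^\Sigma$.
\begin{definition}
\label{def:feedback}
The \emph{corrected feedback strategy} with modes $\overline x,\underline x$, potentials $\overline h,\underline h$ and offset $Y_1\in\R$ is the following.
In round $t$, let $(x,h)=(\overline x,\overline h)$ if $Y_t\leq0$, and $(x,h)=(\underline x,\underline h)$ if $Y_t>0$.
Player $j$ plays $x(\sigma^{(t)})$ and then updates the signal by
\begin{align}
 Y_{t+1}:=Y_t+Q_h\bigl(x(\sigma^{(t)}),b^{(t)},\sigma^{(t)}\bigr)-h\bigl(\sigma^{(t+1)}\bigr).
 \label{eq:signal}
\end{align}
\end{definition}
Given the history and $b^{(t)}$, the increments of $Y$ and of $S$ in round $t$ have the same mean.
Hence
\begin{align}
 \E S_T=\E Y_{T+1}-Y_1 .
 \label{eq:mean}
\end{align}
If the transitions are deterministic and the modes are pure, the potentials cancel in Eq.~\eqref{eq:signal} and $Y_{T+1}=Y_1+S_T$.
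We then recover the switching rule of Ref.~\cite{Ued2026b}.

\subsection{Slowly growing functions}
For integers $m\geq1$ let $F_0(m):=m+1$ and $F_{k+1}(m):=F_k^{\circ m}(m)$, where $F^{\circ m}$ is the $m$-fold iterate of $F$.
Thus $F_1(m)=2m$ and $F_2(m)=m2^m$.
Each $F_k$ is increasing, and $m<F_k(m)\leq F_{k+1}(m)$.
We use the classical fact that every primitive recursive function of one variable is eventually bounded by some $F_k$ \cite{SchWai2012}.
The inverse functions are
\begin{align*}
 \alpha_k(T):=\min\{m\geq1:F_k(m)\geq T\},\qquad
 \alpha(T):=\min\{m\geq1:F_m(m)\geq T\}.
\end{align*}
They all tend to infinity, $\alpha_2(T)$ has order $\log T$, and $\alpha_3(T)$ has the order of the iterated logarithm $\log^*T$.
For $k\geq1$ we have $F_{k+1}(m)\geq F_k(2^{m-1}m)$, so $\alpha_{k+1}=o(\alpha_k)$.
Since $\alpha(T)\leq\alpha_{k+1}(T)$ for large $T$, it follows that $\alpha=o(\alpha_k)$ for every $k$.

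\section{Results}
\label{sec:results}
\subsection{Condition for given modes}
\label{subsec:modes}
We first need a substitute for cycles.
A \emph{circulation} of a mode $x$ is a distribution $\theta\in\Prob(A_{-j}\times\Sigma)$ such that
\begin{align*}
 \sum_b\theta(b,\sigma')=\sum_{b,\sigma}\theta(b,\sigma)\TE(\sigma'|x(\sigma),b,\sigma)\quad(\forall\sigma'),
\end{align*}
and its \emph{mean} is $\sum_{b,\sigma}\theta(b,\sigma)B(x(\sigma),b,\sigma)$.
For deterministic transitions and a pure mode, the circulations are the convex combinations of uniform distributions on cycles.
In that case condition (ii) below is exactly the cycle condition of Ref.~\cite{Ued2026b}.

\begin{theorem}
\label{thm:modes}
In a finite stochastic game, the following are equivalent for any modes $\overline x$ and $\underline x$.
\begin{enumerate}
\item[(i)] For some potentials, the corrected feedback strategy with these modes is autocratic for every offset (with $\Delta$ depending on the offset).
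\item[(ii)] All circulations of $\overline x$ have nonnegative mean, and all circulations of $\underline x$ have nonpositive mean.
\item[(iii)] There are potentials such that
\begin{align}
 Q_{\overline h}(\overline x(\sigma),b,\sigma)\geq\overline h(\sigma),\qquad
 Q_{\underline h}(\underline x(\sigma),b,\sigma)\leq\underline h(\sigma)\qquad(\forall b,\sigma).
 \label{eq:potentials}
\end{align}
\end{enumerate}
With the potentials in (iii) and offset $0$, one can take $\Delta=\beta+2\omega$, where $\omega$ is the larger of $\max\overline h-\min\overline h$ and $\max\underline h-\min\underline h$.
\end{theorem}

\begin{proof}
For any potentials, the increments of $Y$ are at most $\beta+\omega$ in absolute value.

(i)$\Rightarrow$(ii).
Suppose that a circulation $\theta$ of $\overline x$ has negative mean.
Let the opponent choose $b$ in state $\sigma$ with the conditional probability $\theta(b|\sigma)$.
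Against $\overline x$, the states form a Markov chain for which the marginal of $\theta$ is invariant.
So some closed communicating class has a negative stationary mean $-c$ of $B$, and we start the game in this class.
If $(\overline x,\overline h)$ were used forever, the ergodic theorem would give $(Y_t-Y_1)/t\to-c$, and hence $\sup_t(Y_t-Y_1)<\infty$, almost surely.
Therefore, for each $\eta>0$ and a sufficiently negative offset, with probability at least $1-\eta$ the feedback strategy never switches and $Y_t/t\to-c$.
Then
\begin{align*}
 \limsup_{T\to\infty}\E Y_T/T\leq-c(1-\eta)+\eta(\beta+\omega),
\end{align*}
which is negative for small $\eta$.
By Eq.~\eqref{eq:mean}, this contradicts (i).
The argument for $\underline x$ is symmetric.

(ii)$\Rightarrow$(iii).
This is the usual duality for Markov decision processes \cite{Put1994}.
The first system in Eq.~\eqref{eq:potentials} is linear in $\overline h$.
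By Farkas' lemma, if it is infeasible, there are weights $\theta(b,\sigma)\geq0$ for which the terms in $\overline h$ cancel and $\sum\theta(b,\sigma)B(\overline x(\sigma),b,\sigma)<0$.
After normalization, $\theta$ is a circulation with negative mean.
The second system is treated in the same way.

(iii)$\Rightarrow$(i).
By Eqs.~\eqref{eq:signal} and \eqref{eq:potentials}, $Y_t+\overline h(\sigma^{(t)})$ does not decrease while $Y_t\leq0$, and $Y_t+\underline h(\sigma^{(t)})$ does not increase while $Y_t>0$.
During a run of rounds in one mode, $|Y_t|$ therefore exceeds its value at the start of the run by at most $\omega$.
Every run except the first starts with $|Y_t|\leq\beta+\omega$.
Hence $|Y_t|\leq\max\{|Y_1|,\beta+\omega\}+\omega$ on every path, and Eq.~\eqref{eq:mean} completes the proof.
\end{proof}

\subsection{Existence condition}
\label{subsec:existence}
We now allow all strategies.
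\begin{theorem}
\label{thm:existence}
For every finite stochastic game and every $B$, the following are equivalent.
\begin{enumerate}
\item[(a)] Player $j$ has an autocratic strategy.
\item[(b)] Player $j$ has an autocratic corrected feedback strategy.
\item[(c)] There are $\overline h,\underline h\in\R^\Sigma$ such that, for all $\sigma$,
\begin{align}
 \max_{\xi\in\Prob(A_j)}\min_bQ_{\overline h}(\xi,b,\sigma)\geq\overline h(\sigma),\qquad
 \min_{\xi\in\Prob(A_j)}\max_bQ_{\underline h}(\xi,b,\sigma)\leq\underline h(\sigma).
 \label{eq:existence}
\end{align}
\item[(d)] $\liminf_{T\to\infty}\Delta^*(T)/\alpha(T)<\infty$.
\end{enumerate}
If these conditions fail, there is an integer $k$ such that
\begin{align}
 \Delta^*(T)\geq\beta\,(\alpha_k(T)-1)\quad\text{for all sufficiently large }T.
 \label{eq:gap}
\end{align}
\end{theorem}

Necessity rests on a one-sided statement.
For $\mu\in\Prob(\Sigma)$ and $n\geq0$, let
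\begin{align}
 f_n(\mu):=\max_\pi\,\min_\tau\,\min_{0\leq t\leq n}\E_{\mu,\pi,\tau}S_t .
 \label{eq:f}
\end{align}
This is the best lower bound that one strategy can secure at all horizons up to $n$ simultaneously.
The extrema are attained because only $n$ rounds matter, and clearly $-\Delta^*(n)\leq f_n\leq0$.

\begin{proposition}
\label{prop:onesided}
Suppose that $|B|\leq1$ and that no $h\in\R^\Sigma$ satisfies $\Psi h\geq h$.
Then there is $k$ such that $\min_\mu f_{F_k(D)}(\mu)<-D$ for all sufficiently large integers $D$.
\end{proposition}

The proof is given in \ref{app:lemmas} and \ref{app:proof}.
The difficulty is that a strategy may offset a loss on one history by a large gain on another, very unlikely one.
Its continuation after a given history need not secure anything, and the iterates $\Psi^n0$ may diverge to $+\infty$ in some states.
We therefore work with distributions of states, and extract a potential from the nonlinear function $f_n$ by a variational argument.

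\begin{proof}[Proof of Theorem~\ref{thm:existence}]
(Sufficiency.)
If (c) holds, let $\overline x(\sigma)$ and $\underline x(\sigma)$ attain the outer extrema in Eq.~\eqref{eq:existence}.
Theorem~\ref{thm:modes} gives (b).
The implications (b)$\Rightarrow$(a)$\Rightarrow$(d) are immediate.

(Necessity.)
Suppose that (c) fails, so that $\beta>0$.
Replacing $B$ by $-B$ exchanges the solvability of the two systems in Eq.~\eqref{eq:existence} and preserves $\Delta^*$.
We may thus assume that the first system has no solution.
Proposition~\ref{prop:onesided}, applied to $B/\beta$, gives $\Delta^*(F_k(D))>\beta D$ for all large $D$.
For $D=\alpha_k(T)-1$ we have $F_k(D)<T$, and Eq.~\eqref{eq:gap} follows.
Since $\alpha=o(\alpha_k)$, condition (d) fails.
\end{proof}

Proposition~\ref{prop:onesided} also has a consequence for finite zero-sum games.
If a player can keep $\E S_T$ bounded below, uniformly over initial states, opponents and horizons, then she can do so with a stationary strategy.
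Indeed, the $f_n$ are then uniformly bounded, so $\Psi h\geq h$ for some $h$.
A mode attaining $\Psi h$ makes $S_t+h(\sigma^{(t+1)})$ a submartingale, and so secures $\E S_T\geq\min h-\max h$.

\subsection{Role of the correction and of the modes}
\label{subsec:examples}
Theorem~\ref{thm:modes} fails for the uncorrected signal.
Let $\Sigma=A_j=\{-1,1\}$, $A_{-j}=\{0,1\}$ and $B(a,b,\sigma)=\sigma+ab$, and let every new state be drawn uniformly.
The modes $\overline x\equiv1$ and $\underline x\equiv-1$ are the unique maximin and minimax actions, and they satisfy Eq.~\eqref{eq:potentials} with $\overline h(\sigma)=\underline h(\sigma)=\sigma$.
Suppose that player $j$ switches on $S_{t-1}$ instead of $Y_t$, and that the opponent plays $b=1$ exactly when $S_{t-1}\leq0$.
From round two on, $S$ moves from $0$ to $0$ or $2$, and from a positive value by $\pm1$, with equal probabilities.
This chain is recurrent, and it has drift $1$ at $0$ and no drift elsewhere.
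Hence $\E S_T\to\infty$.

The one-shot maximin and minimax actions are not always the best modes, even under both assumptions of Ref.~\cite{Ued2026b}.
Let $\Sigma=\{\sigma_1,\sigma_2\}$ and $A_j=\{1,2\}$, and let the opponent have one action.
In $\sigma_1$, action $a$ gives $B=-a$ and leads to $\sigma_a$.
The state $\sigma_2$ is absorbing, and there $B=(-1)^a$.
The maximin action in $\sigma_1$ creates a cycle with total $-1$.
In contrast, the modes with $\overline x(\sigma_1)=\underline x(\sigma_1)=\overline x(\sigma_2)=2$ and $\underline x(\sigma_2)=1$ satisfy condition (ii).
By Theorem~\ref{thm:existence}, the right choice in general is given by mixed maximin and minimax actions for $Q_{\overline h}$ and $Q_{\underline h}$.

\subsection{Games with slowly growing error}
\label{subsec:rates}
We next show that $k$ in Eq.~\eqref{eq:gap} cannot be chosen independently of the game.
For $k\geq1$, consider the following two-player game $G_k$, which has an absorbing structure like that of the Big Match \cite{BlaFer1968}.
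There are two states $\sigma_1$ and $\sigma_2$.
Player $j$ chooses $(i,z)\in\{0,\dots,k\}\times\{0,1\}$, and the opponent chooses $b\in\{0,\dots,k\}$.
The state moves from $\sigma_1$ to $\sigma_2$ exactly when $i=b-1$, and $\sigma_2$ is absorbing.
The controlled quantity is
\begin{align*}
 B((i,z),b,\sigma_1):=\begin{cases}-1-z&(i=b),\\-z&(i\neq b),\end{cases}
 \qquad B((i,z),b,\sigma_2):=4-8z .
\end{align*}

\begin{theorem}
\label{thm:rates}
In the game $G_k$, for all $T\geq1$,
\begin{align*}
 10^{-k}\bigl(\alpha_{k+1}(T)-1\bigr)\leq\Delta^*(T)\leq2\alpha_{k+1}(T)+5,
\end{align*}
and a single strategy achieves the upper bound for all $T$.
In particular, $\alpha$ cannot be replaced by any fixed $\alpha_k$ in Theorem~\ref{thm:existence}(d).
\end{theorem}

\begin{proof}
(Lower bound.)
The function $u(T):=-f_T(\one_{\sigma_1})$ is nondecreasing, and $0\leq u\leq\Delta^*$.
Apply Lemma~\ref{lem:step} (in \ref{app:lemmas}) with $N=T$, $\mu=\one_{\sigma_1}$ and $\beta=4$.
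It gives a distribution $(\xi_0,\dots,\xi_k)$ of $i$, depending on $T$, such that
\begin{align*}
 -u(T)\leq-\xi_b-u(m)+8m\,\xi_{b-1}\qquad(0\leq b\leq k,\ 1\leq m<T),
\end{align*}
where $\xi_{-1}:=0$.
With $X_b(T):=\xi_0+\dots+\xi_b$ and $X_{-1}:=0$, we obtain
\begin{align}
 X_b(T)\leq u(T)-u(m)+9m\,X_{b-1}(T).
 \label{eq:X}
\end{align}
We claim that for $0\leq b\leq k$ and $m\geq1$ there is $T\in(m,F_b(m)]$ with
\begin{align*}
 X_b(T)\leq10^b\bigl[u(F_b(m))-u(m)\bigr].
\end{align*}
For $b=0$, take $T=m+1$ in Eq.~\eqref{eq:X}.
Assume the claim for some $b<k$, and put $\eta:=u(F_{b+1}(m))-u(m)$.
The points $F_b^{\circ l}(m)$, $0\leq l\leq m$, divide $[m,F_{b+1}(m)]$ into $m$ intervals, and on one of them $u$ increases by at most $\eta/m$.
The claim for $b$ gives $T>m$ in that interval with $X_b(T)\leq10^b\eta/m$.
By Eq.~\eqref{eq:X}, $X_{b+1}(T)\leq\eta+9\cdot10^b\eta\leq10^{b+1}\eta$, which proves the claim.

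Since $X_k=1$, we have $u(F_k(m))\geq u(m)+10^{-k}$ for all $m\geq1$.
Iteration gives $u(F_{k+1}(m))\geq10^{-k}m$, and the lower bound follows.

(Upper bound.)
For $b\geq1$, let $\ell_b(n)$ be the number of applications of $\alpha_b$ needed to take $n$ to $1$.
Equivalently, $\ell_b(n)=\min\{l\geq0:F_b^{\circ l}(1)\geq n\}$.
Put also $\ell_0(n):=n$.
These functions are nondecreasing.
Since $F_b^{\circ2m}(1)\geq F_{b+1}(m)$ and $\alpha_1(n)=\lceil n/2\rceil$, we have
\begin{align}
 1\leq\ell_b(n)\leq\min\{n,\,2\alpha_{b+1}(n)\}\qquad(b\geq0,\ n\geq2).
 \label{eq:ell}
\end{align}
Let $c:=1/(k+1)$.
Let $\xi^1$ be uniform on $\{0,\dots,k\}$.
For $n\geq2$, let $\xi^n_i:=c/\ell_i(n)^2$ for $0\leq i<k$, with the remaining probability on $i=k$.
We put $\xi^n_{-1}:=0$.

The opponent's past actions determine numbers $n_t$ and $q_t\in[0,1]$ as follows.
Let $t_0\leq\infty$ be the first round with $b^{(t)}\neq0$.
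For $t\leq t_0$, put $n_t:=t$ and $q_t:=0$, and put $n_{t_0+1}:=t_0$.
For $t>t_0$, put
\begin{align*}
 q_t:=c/n_t^2,\qquad
 n_{t+1}:=\begin{cases}n_t&(b^{(t)}=0),\\ \alpha_{b^{(t)}}(n_t)&(b^{(t)}\geq1).\end{cases}
\end{align*}
In state $\sigma_1$, player $j$ draws $i$ from $\xi^{n_t}$.
She chooses $z_t=1$ if $V_t>0$ and $z_t=0$ otherwise, where
\begin{align*}
 V_1:=0,\qquad V_{t+1}:=V_t+q_t-\xi^{n_t}_{b^{(t)}}-z_t .
\end{align*}
The probability of leaving $\sigma_1$ is $p_t:=\xi^{n_t}_{b^{(t)}-1}$, and we have
\begin{align}
 0\leq q_{t+1}-q_t\leq4p_t .
 \label{eq:q}
\end{align}
Indeed, $q_t$ is nondecreasing, and by Eq.~\eqref{eq:ell}, $q_{t_0+1}=c/t_0^2\leq p_{t_0}$.
Any other change requires $t>t_0$, $n_t\geq2$ and $b=b^{(t)}\geq1$.
In that case $q_{t+1}=c/\alpha_b(n_t)^2\leq4c/\ell_{b-1}(n_t)^2=4p_t$.

If the state moves to $\sigma_2$ after round $t$, player $j$ fixes
\begin{align*}
 q^*:=q_{t+1}-(q_{t+1}-q_t)/p_t ,
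\end{align*}
which lies in $[-4,1]$ by Eq.~\eqref{eq:q}.
If the game starts in $\sigma_2$, she fixes $q^*:=0$.
In $\sigma_2$ she leaves $V$ unchanged and plays $z=1$ with probability $(4+q^*)/8$, so that $B$ has conditional mean $-q^*$.

Let $\hat q_t$ be $q_t$ in state $\sigma_1$ and $q^*$ in state $\sigma_2$.
By the choice of $q^*$, this is a martingale with $\hat q_1=0$ against every opponent.
In both states, the conditional mean of $B$ in round $t$ is $V_{t+1}-V_t-\hat q_t$.
Hence $\E S_T=\E V_{T+1}$.

The rule for $z_t$ gives $V_t\leq1$ for all $t$, and $V_{t+1}>-2$ whenever $z_t=1$ in state $\sigma_1$.
Therefore
\begin{align*}
 V_{T+1}\geq-2-\sum_{t\leq T}\max\bigl\{0,\ \xi^{n_t}_{b^{(t)}}-q_t\bigr\}.
\end{align*}
Rounds before $t_0$ contribute at most $\sum_tc/t^2\leq2c$ to this sum, and round $t_0$ contributes at most $1$.
Later rounds with $b^{(t)}=0$ or $n_t=1$ contribute nothing.
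Consider the remaining rounds in which a given $b\geq1$ is played.
Their values $\ell_b(n_t)$ are distinct positive integers not exceeding $\ell_b(T)$, because $n_t$ is nonincreasing after $t_0$ and each such round lowers $\ell_b(n_t)$ by one.
These rounds contribute at most $2c$ if $b<k$, and at most $\ell_k(T)\leq2\alpha_{k+1}(T)$ if $b=k$.
Since $2ck\leq2$, we conclude that $-2\alpha_{k+1}(T)-5\leq V_{T+1}\leq1$ on every path.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}
We have characterized the existence of autocratic strategies in finite stochastic games, and shown that corrected feedback between two stationary modes is always enough.
When no autocratic strategy exists, the optimal error grows at least like some $\alpha_k$, and every level $k\geq2$ occurs.
Three remarks are in order.

The first concerns computation.
For given modes, Eq.~\eqref{eq:potentials} is a system of linear inequalities.
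With rational data it can be tested in polynomial time, without enumerating cycles.
When the modes are unknowns as well, it is a finite system of polynomial inequalities.
Thus, by Theorem~\ref{thm:existence}, the existence of an autocratic strategy with arbitrary memory is decidable for rational data.

The second concerns the size of the error.
Theorem~\ref{thm:existence} says that feedback achieves a bounded error whenever this is possible.
It does not say that feedback achieves the smallest constant $\Delta$.
We have also not tried to find the smallest level $k$ in Eq.~\eqref{eq:gap} for a given number of states and actions.

The third concerns the notion of control.
Our necessity proof uses that control is required from every initial state, and we make no claim about control from one prescribed state.
Moreover, it is the signal $Y_t$ that stays bounded on every path.
The realized total $S_T$ differs from it by a martingale, and may fluctuate although its expectation is bounded.

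\appendix
\section{Lemmas}
\label{app:lemmas}
The first lemma gives a one-step inequality for the functions in Eq.~\eqref{eq:f}.

\begin{lemma}
\label{lem:step}
We have $f_{n+1}\leq f_n$ and $|f_n(\mu)-f_n(\nu)|\leq\beta n\|\mu-\nu\|_1$.
Moreover, for all $N\geq1$ and $\mu\in\Prob(\Sigma)$ there is a mode $x$ such that, for all $n<N$ and all $y:\Sigma\to A_{-j}$,
\begin{align}
 f_N(\mu)\leq\sum_\sigma\mu(\sigma)B(x(\sigma),y(\sigma),\sigma)+f_n(\nu),
 \label{eq:step}
\end{align}
where $\nu:=\sum_\sigma\mu(\sigma)\TE(\cdot\,|\,x(\sigma),y(\sigma),\sigma)$.
\end{lemma}

\begin{proof}
Monotonicity is clear.
For $t\leq n$, the expectation $\E_{\mu,\pi,\tau}S_t$ is linear in $\mu$ with coefficients in $[-\beta n,\beta n]$, which gives the Lipschitz bound.

Let $\pi$ attain $f_N(\mu)$, and let $x$ be its behavior in the first round.
Fix $y$ and $n$.
We define a strategy $\pi'$ for the game with initial distribution $\nu$.
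On seeing the initial state $\sigma'$, player $j$ privately draws a first round $(\sigma,a,b)$ from its law under $(\mu,x,y)$ conditioned on the second state being $\sigma'$.
She then follows the continuation of $\pi$ after this round.
By Kuhn's theorem \cite{Kuh1953}, this finite mixture is equivalent to a behavior strategy.
Hence there are $t\leq n$ and $\tau'$ with $\E_{\nu,\pi',\tau'}S_t\leq f_n(\nu)$.

Let $\tau$ play $y$ in the first round and then follow $\tau'$, ignoring the first round.
Under $(\mu,\pi,\tau)$, the play from round two on has the same law as the play under $(\nu,\pi',\tau')$.
So $\E_{\mu,\pi,\tau}S_{t+1}$ is at most the right-hand side of Eq.~\eqref{eq:step}.
It is at least $f_N(\mu)$, because $t+1\leq N$.
\end{proof}

From now on we assume the hypotheses of Proposition~\ref{prop:onesided}, and put $d:=|\Sigma|$.
Define $H_0:=0$ and $H_{n+1}:=\max\{0,\Psi H_n\}$.
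This sequence is nondecreasing.
Let $U$ be the set of states where it tends to infinity, let $Z:=\Sigma\setminus U$, and let $w^0\in\R^Z$ be its limit on $Z$.
Note that $w^0\geq0$.
For $h\in\R^Z$ and $M\in\R$, let $h^{[M]}\in\R^\Sigma$ be equal to $h$ on $Z$ and to $M$ on $U$.
For $\sigma\in Z$ we define
\begin{align*}
 A^0(\sigma)&:=\{b\in A_{-j}:\TE(U|a,b,\sigma)=0\text{ for all }a\in A_j\},\\
 \Phi h(\sigma)&:=\max_{\xi\in\Prob(A_j)}\min_{b\in A^0(\sigma)}Q_{h^{[0]}}(\xi,b,\sigma),
\end{align*}
and we put $W:=\{w\in\R^Z:\Phi w\leq w\}$.

Semialgebraic methods in stochastic games go back to Bewley and Kohlberg \cite{BewKoh1976}.
We need two standard facts \cite[Chapter~2]{BCR1998}.
A function defined by a first-order formula over the ordered field $\R$ is semialgebraic.
A semialgebraic function of $\rho\in[1,\infty)$ is bounded in absolute value by a power of $\rho$ for all large $\rho$.

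\begin{lemma}
\label{lem:reduction}
The sets $Z$ and $A^0(\sigma)$, $\sigma\in Z$, are nonempty, and $w^0\in W$.
Moreover, there is $L>0$ such that, for all sufficiently large $\rho$ and all $h\in\R^Z$ with $\|h\|\leq\rho$, the following hold.
\begin{enumerate}
\item[(a)] $\Psi h^{[\rho]}(\sigma)<h(\sigma)-\rho^{-L}$ for some $\sigma\in Z$.
\item[(b)] If $\Phi h\leq h+\rho^{-L}$, then $\|h-w'\|<1/\rho$ for some $w'\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Wherever $H_n>0$, we have $\Psi H_n=H_{n+1}\geq H_n$.
If $Z$ were empty, this would hold in all states for large $n$, contrary to the hypothesis.

Let $\sigma\in Z$ and let $\xi$ have full support.
Then $\min_bQ_{H_n}(\xi,b,\sigma)\leq H_{n+1}(\sigma)\leq w^0(\sigma)$, while $Q_{H_n}(\xi,b,\sigma)\to\infty$ for $b\notin A^0(\sigma)$.
Thus $A^0(\sigma)$ is nonempty, and
\begin{align*}
 \min_{b\in A^0(\sigma)}Q_{(w^0)^{[0]}}(\xi,b,\sigma)\leq w^0(\sigma).
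\end{align*}
By continuity this holds for all $\xi$, so $w^0\in W$.
In particular, $\Phi$ is well defined, continuous and monotone, and it commutes with the addition of constants.

Next we show that no $h\in\R^Z$ and $M\in\R$ satisfy $\Psi h^{[M]}\geq h$ on $Z$.
Otherwise, choose a constant $c$ with $h+c\geq w^0$, and then $n$ with $H_n>\max\{0,M+c\}$ on $U$.
Let $\tilde h$ be $h+c$ on $Z$ and $H_n$ on $U$.
From $\tilde h\geq h^{[M]}+c$ we get $\Psi\tilde h\geq\tilde h$ on $Z$.
From $\tilde h\geq H_n$ we get $\Psi\tilde h\geq\Psi H_n\geq\tilde h$ on $U$.
This contradicts the hypothesis.

By compactness, the functions
\begin{align*}
 \varphi_1(\rho)&:=\min_{\|h\|\leq\rho}\,\max_{\sigma\in Z}\,\bigl[h(\sigma)-\Psi h^{[\rho]}(\sigma)\bigr],\\
 \varphi_2(\rho)&:=\min\Bigl\{\max_{\sigma\in Z}\,[\Phi h(\sigma)-h(\sigma)]:\|h\|\leq\rho,\ \operatorname{dist}(h,W)\geq1/\rho\Bigr\}
\end{align*}
are therefore positive, where $\varphi_2(\rho):=1$ if the set is empty.
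Their reciprocals are semialgebraic.
Hence both functions exceed $\rho^{-L}$ for some $L$ and all large $\rho$, which gives (a) and (b).
\end{proof}

We regard $\Prob(Z)$ as a subset of $\Prob(\Sigma)$.
For $h\in\R^Z$ let
\begin{align*}
 g_n(h):=\max_{\mu\in\Prob(Z)}\bigl[f_n(\mu)-\langle\mu,h\rangle\bigr].
\end{align*}
These functions are nonincreasing in $n$ and $1$-Lipschitz in $h$, and $g_n(h+c)=g_n(h)-c$ for constants $c$.
The next lemma is an iterated form of the finite convergence principle for monotone sequences \cite{Tao2008}.
It is the only place in the proof where the fast growth of $F_k$ is needed.

\begin{lemma}
\label{lem:scales}
For every integer $K\geq1$ there is $k$ such that the following holds for all sufficiently large integers $D$.
If $f_{F_k(D)}\geq-D$, there are integers $D=n_0<n_1<\dots<n_K<N\leq F_k(D)$ such that, for $0\leq i<K$,
\begin{align}
 n_{i+1}\geq2^{n_i},\qquad g_{n_{i+1}}\leq g_N+1/n_i\quad\text{on }\mathcal C:=[-D^2,D^2]^Z .
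 \label{eq:scales}
\end{align}
\end{lemma}

\begin{proof}
Define
\begin{align*}
 \Lambda(n):=2n^2(8n^3+1)^d,\qquad \Gamma_0(n):=n+1,\qquad \Gamma_{r+1}(n):=\Gamma_r^{\circ\Lambda(n)}(2^n).
\end{align*}
Each $\Gamma_r$ is primitive recursive and satisfies $\Gamma_r(n)>n$.
Choose $k$ such that $\Gamma_K(D)\leq F_k(D)$ for all large $D$.
We prove by induction on $r$ that, whenever $n\geq D$ and $\Gamma_r(n)\leq F_k(D)$, there are $n=n_0<\dots<n_r<N\leq\Gamma_r(n)$ satisfying Eq.~\eqref{eq:scales} for $0\leq i<r$.
The lemma is the case $r=K$, $n=D$.

For $r=0$, take $N=n+1$.
To pass from $r$ to $r+1$, let $m_l:=\Gamma_r^{\circ l}(2^n)$ for $0\leq l\leq\Lambda(n)$.
Call $l<\Lambda(n)$ bad if $g_{m_l}-g_{m_{l+1}}>1/n$ somewhere on $\mathcal C$.
The grid of mesh $1/(4n)$ in $\mathcal C$ has at most $(8n^3+1)^d$ points.
By the Lipschitz property, each bad $l$ gives a decrease of more than $1/(2n)$ at some grid point.
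The total decrease at any point is at most $D\leq n$, since $-D\leq f_m\leq0$ for $m\leq F_k(D)$.
Thus each grid point accounts for fewer than $2n^2$ bad indices, and some $l$ is not bad.
Apply the induction hypothesis at $m_l$, and put $n$ in front of the resulting sequence.
Since $N\leq m_{l+1}$, we have $g_{m_l}\leq g_N+1/n$ on $\mathcal C$, and also $m_l\geq2^n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:onesided}}
\label{app:proof}
Put
\begin{align*}
 J:=d(d+2)|A_{-j}|,\qquad K_0:=1,\qquad K_{r+1}:=(J+1)(K_r+7),\qquad K:=K_{d+1},
\end{align*}
and take $k$ from Lemma~\ref{lem:scales}.
Suppose that $f_{F_k(D)}\geq-D$.
We derive a contradiction when $D$ exceeds a threshold depending only on the game and $B$.

Take $n_0,\dots,n_K,N$ from Lemma~\ref{lem:scales}, and write $\eps_i:=1/n_i$ and $g:=g_N$.
All comparisons of scales below follow, for large $D$, from
\begin{align*}
 \eps_0=1/D,\qquad\eps_{i+1}\leq2^{-1/\eps_i}.
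\end{align*}
We shall construct a vector $h$ which violates Lemma~\ref{lem:reduction}(a).

\medskip\noindent
\emph{Step 1. An extremal potential.}
The set $\{w\in W:g(w)\leq0\}$ is closed, and it contains $w^0$ because $w^0\geq0\geq f_N$.
Its elements satisfy $w(\sigma)\geq f_N(\one_\sigma)\geq-D$.
So we can fix an element $w$ which minimizes $\sum_{\sigma\in Z}w(\sigma)$.
Then $-D\leq w\leq\sum_\sigma w^0(\sigma)+dD$, and hence $\|w\|\leq D^2-1$.
For every $w'\in W$, the vector $w'+g(w')$ belongs to the same set, and therefore
\begin{align}
 |Z|\,g(w')\geq\sum_{\sigma\in Z}\bigl[w(\sigma)-w'(\sigma)\bigr].
 \label{eq:extremal}
\end{align}
For $\mu\in\Prob(Z)$ define $\delta(\mu):=\langle\mu,w\rangle-f_N(\mu)$.
Then $\delta\geq0$, and for all $h\in\R^Z$,
\begin{align}
 g(h)=\max_{\mu\in\Prob(Z)}\bigl[\langle\mu,w-h\rangle-\delta(\mu)\bigr].
 \label{eq:gdelta}
\end{align}

\medskip\noindent
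\emph{Step 2. Separation of scales.}
For $0\leq i<l\leq K$, let
\begin{align*}
 R(i,l):=\{\sigma\in Z:\ \mu(\sigma)\geq\eps_i\text{ and }\delta(\mu)\leq\eps_l\text{ for some }\mu\in\Prob(Z)\}.
\end{align*}
Shrinking the interval $[i,l]$ can only enlarge $R(i,l)$.

Suppose that $l-i=K_{r+1}$.
For each $\sigma\in R(i,l)$, fix a distribution $\mu_\sigma$ as in the definition.
Let $x_\sigma$ be the mode which Lemma~\ref{lem:step} gives for $N$ and $\mu_\sigma$, and let $\xi_\sigma:=x_\sigma(\sigma)$.
For each such $\sigma$ and each $b\in A_{-j}$, consider the numbers
\begin{align}
 \begin{gathered}
 e:=\TE(U|\xi_\sigma,b,\sigma),\qquad s:=Q_{w^{[0]}}(\xi_\sigma,b,\sigma)-w(\sigma),\\
 p(\sigma'):=\TE(\sigma'|\xi_\sigma,b,\sigma)\quad(\sigma'\in Z).
 \end{gathered}
 \label{eq:numbers}
\end{align}
There are at most $J$ of these numbers in total.
Divide $[i,l]$ into $J+1$ consecutive intervals of length $K_r+7$.
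For one of them, say $[i',l']$, none of the numbers lies in the open interval $(\eps_{l'},\eps_{i'})$.
We replace $[i,l]$ by $[i'+1,l'-6]$, which has length $K_r$.

Starting from $[0,K]$, we can perform this replacement $d+1$ times.
The set $R(i,l)\subseteq Z$ cannot grow every time.
Fix a replacement at which it does not grow, together with its choices of $\mu_\sigma$ and $x_\sigma$, and put $m:=l'-6$.
Then
\begin{align}
 i\leq i',\qquad i'+2\leq m,\qquad m+6\leq l,\qquad R:=R(i,l)=R(i'+1,m).
 \label{eq:stable}
\end{align}
Each number in Eq.~\eqref{eq:numbers} is either \emph{large}, meaning at least $\eps_{i'}$, or \emph{small}, meaning at most $\eps_{m+6}$.
Negative numbers count as small.

\medskip\noindent
\emph{Step 3. The states in $R$.}
Let $\sigma\in R$ and $b\in A_{-j}$, and suppose that $e$ is small.
We claim that
\begin{enumerate}
\item[(A)] $s\geq-\eps_{m+3}$;
\item[(B)] if $s$ is small, then $p(\sigma')$ is small for every $\sigma'\in Z\setminus R$.
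\end{enumerate}
Write $\mu:=\mu_\sigma$, $x:=x_\sigma$ and $n:=n_{m+5}$.
By Eq.~\eqref{eq:scales}, $g_n\leq g+\eps_{m+4}$ on $\mathcal C$.
Put $y(\sigma):=b$.
For every other $\zeta\in Z$, use $\Phi w\leq w$ to choose $y(\zeta)\in A^0(\zeta)$ with $Q_{w^{[0]}}(x(\zeta),y(\zeta),\zeta)\leq w(\zeta)$.
On $U$, let $y$ be arbitrary.
Let $\nu$ be as in Lemma~\ref{lem:step}, and let $B_1$ be the sum in Eq.~\eqref{eq:step}.
Then $\nu(U)=\mu(\sigma)e\leq\eps_{m+6}$, and
\begin{align*}
 f_N(\mu)\leq B_1+f_n(\nu),\qquad B_1+\langle\nu,w^{[0]}\rangle\leq\langle\mu,w\rangle+\mu(\sigma)s .
\end{align*}
Let $\nu'\in\Prob(Z)$ be obtained from $\nu$ by moving the mass on $U$ to $\sigma$.
This changes $f_n$ by at most $2n\eps_{m+6}$, and the pairing with $w^{[0]}$ by at most $D^2\eps_{m+6}$.
Using $\delta(\mu)\leq\eps_{m+6}\leq2^{-n}$, we obtain
\begin{align}
 \langle\nu',w\rangle-f_n(\nu')
 &\leq\mu(\sigma)s+\delta(\mu)+(2n+D^2)\eps_{m+6}\nonumber\\
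 &\leq\mu(\sigma)s+\eps_{m+5}.
 \label{eq:key}
\end{align}
The left-hand side is at least $-g_n(w)\geq-\eps_{m+4}$.
Since $\mu(\sigma)\geq\eps_i$, it follows that $s\geq-2\eps_{m+4}/\eps_i\geq-\eps_{m+3}$.
This is (A).

For (B), suppose that $s$ is small and that $p(\sigma')$ is large for some $\sigma'\in Z$.
Then $\nu'(\sigma')\geq\eps_i\eps_{i'}\geq\eps_{i'}^2$.
The vector $\tilde w:=w-\eps_{m+3}\one_{\sigma'}$ lies in $\mathcal C$, so Eq.~\eqref{eq:key} gives
\begin{align*}
 g(\tilde w)\geq f_n(\nu')-\langle\nu',\tilde w\rangle-\eps_{m+4}
 \geq\eps_{m+3}\eps_{i'}^2-3\eps_{m+4}\geq\eps_{m+3}\eps_{i'+1}.
\end{align*}
By Eq.~\eqref{eq:gdelta}, some $\mu'\in\Prob(Z)$ satisfies $\eps_{m+3}\mu'(\sigma')-\delta(\mu')\geq\eps_{m+3}\eps_{i'+1}$.
Thus $\mu'(\sigma')\geq\eps_{i'+1}$ and $\delta(\mu')\leq\eps_{m+3}\leq\eps_m$.
By Eq.~\eqref{eq:stable}, $\sigma'\in R$.
This proves (B).

\medskip\noindent
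\emph{Step 4. Lowering the potential outside $R$.}
Put $\kappa:=\eps_m$ and $\gamma:=\eps_{m+1}$.
Consider the box of vectors $h\in\R^Z$ with $w-\kappa\leq h\leq w$ and $h=w$ on $R$.
Map $h$ to the vector which equals $w$ on $R$ and $\max\{w-\kappa,\Phi h-\gamma\}$ on $Z\setminus R$.
Since $\Phi h\leq\Phi w\leq w$, this is a continuous map of the box into itself.
By Brouwer's theorem it has a fixed point $h$.
This vector satisfies $\|h\|\leq D^2$, and $\Phi h\leq h+\gamma$ on all of $Z$.
We claim that
\begin{align}
 \Phi h=h+\gamma\quad\text{on }Z\setminus R.
 \label{eq:strict}
\end{align}
If not, then $h(\sigma)=w(\sigma)-\kappa$ for some $\sigma$.
Let $\rho:=4d/\kappa$, so that $\rho\geq D^2$ and $\gamma\leq\rho^{-L}$.
Lemma~\ref{lem:reduction}(b) gives $w'\in W$ with $\|h-w'\|<\kappa/(4d)$.
By Eq.~\eqref{eq:extremal}, $g(w')\geq3\kappa/(4d)$, and hence $g(h)\geq\kappa/(2d)$.
By Eq.~\eqref{eq:gdelta}, some $\mu\in\Prob(Z)$ satisfies
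\begin{align*}
 \kappa\,\mu(Z\setminus R)-\delta(\mu)\geq\kappa/(2d).
\end{align*}
Then $\delta(\mu)\leq\eps_m$, and some state in $Z\setminus R$ has mass at least $1/(2d^2)\geq\eps_{i'+1}$.
This state belongs to $R(i'+1,m)=R$, which is absurd.
Thus Eq.~\eqref{eq:strict} holds.

\medskip\noindent
\emph{Step 5. The contradiction.}
Put $M:=n_{m+2}\geq2^{1/\gamma}$.
We show that
\begin{align}
 \Psi h^{[M]}(\sigma)\geq h(\sigma)-2\eps_{m+3}\qquad(\forall\sigma\in Z).
 \label{eq:final}
\end{align}

First let $\sigma\in Z\setminus R$.
Take a mixed action attaining $\Phi h(\sigma)$, and let $\xi$ be its mixture with the uniform distribution, with weight $\gamma^2$ on the latter.
For $b\in A^0(\sigma)$, Eq.~\eqref{eq:strict} gives
\begin{align*}
 Q_{h^{[M]}}(\xi,b,\sigma)\geq h(\sigma)+\gamma-2\gamma^2(1+D^2)\geq h(\sigma).
\end{align*}
Let $p_*$ be the smallest positive transition probability under pure actions.
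For $b\notin A^0(\sigma)$ we have
\begin{align*}
 Q_{h^{[M]}}(\xi,b,\sigma)\geq Mp_*\gamma^2/|A_j|-1-D^2\geq D^2\geq h(\sigma).
\end{align*}

Now let $\sigma\in R$.
For every $b$, in the notation of Eq.~\eqref{eq:numbers},
\begin{align}
 Q_{h^{[M]}}(\xi_\sigma,b,\sigma)-h(\sigma)=s+Me-\sum_{\sigma'\in Z\setminus R}p(\sigma')\bigl[w(\sigma')-h(\sigma')\bigr].
 \label{eq:drift}
\end{align}
The sum lies in $[0,\kappa]$, and $s\geq-1-2D^2$.
If $e$ is large, the right-hand side of Eq.~\eqref{eq:drift} is at least $M\eps_{i'}-2-2D^2\geq0$.
If $s$ is large, it is at least $\eps_{i'}-\kappa\geq0$.
If both are small, (A) and (B) show that it is at least $-\eps_{m+3}-d\eps_{m+6}\geq-2\eps_{m+3}$.
This proves Eq.~\eqref{eq:final}.

Finally, $\|h\|\leq M$ and $2\eps_{m+3}\leq2^{1-M}\leq M^{-L}$.
So Eq.~\eqref{eq:final} contradicts Lemma~\ref{lem:reduction}(a) with $\rho=M$.
\qed

\end{document}
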